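\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Orch}{\textup{\texttt{OrchExplore}}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Oracle}{Oracle}
\DeclareMathOperator{\Reg}{Reg}

\title{A Short Regret Analysis for Multiple-Play Bandits\\
with Shareable Finite-Capacity Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret upper bound for \Orch, the algorithm of
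Wang, Xie and Lui for multiple-play bandits with shareable arms. The proof
divides time into rounds of two slots and counts three kinds of rounds. It
relies only on Ville's inequality and the Chernoff--Hoeffding bounds.
We also show that the bound is false as published, because the weight of one
arm is too small. We prove it with that weight corrected, with all other
logarithmic terms and the constant $49$ unchanged, and with a smaller additive
term. The correction vanishes when the optimal action fills every arm it uses.
The upper bound uses two conventions: capacity intervals are intersected over
time, and their radius is scaled for Gaussian variances above $1/4$. The
counterexample needs neither.
\end{abstract}

\section{Introduction}

In a multi-armed bandit \citep{lai}, a learner repeatedly chooses among $K$
arms with unknown reward means. The multiple-play version \citep{anantharam}
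gives the learner $N$ plays per time slot, to be placed on distinct arms.
Resources such as wireless channels and edge servers, however, can serve
several users at once, up to some limit. \citet{wxl} model this by giving arm
$k$ an unknown \emph{capacity} $m_k$ and an unknown ``per-load'' mean $\mu_k$,
so that $a$ plays on the arm earn $\min\{a,m_k\}\mu_k$ on average.

A little notation is needed to state their main theorem; Section~\ref{sec:model}
has the details. The optimal action $\bm a^*$ earns $f^*$ per slot. It fills the
best $L-1$ arms and puts the remaining $\bar m_L\le m_L$ plays on arm $L$. Let
$g_k=1$ for $k<L$, let $g_L=m_L-\bar m_L+1$, and let
$h(t)=\log t+4\log\log t$. Under the conditions
\begin{equation}\label{eq:cond}
T\ge\max_{k\le L}\exp(49m_k^2/\mu_k^2),\qquad
0<\varepsilon<\min_{k<K}(\mu_k-\mu_{k+1})/2,
\end{equation}
\citet[Theorem~7.1]{wxl} state that their algorithm \Orch{} satisfies
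\begin{equation}\label{eq:published}
\E[\Reg(T)]\le
\sum_{k>L}\frac{(\mu_L-\mu_k)\,h(T)}{\kl(\mu_k+\varepsilon,\mu_L-\varepsilon)}
+\sum_{k\le L}\frac{49\,w_km_k^2\log T}{g_k^2\mu_k^2}
+13K^2N^2(4+\varepsilon^{-2}),
\end{equation}
with weights $w_k=f^*-m_k\mu_k+\mu_1$.

We first show that Eq.(\ref{eq:published}) can fail, whatever constant replaces
$49$. While the capacity of arm $L$ is being learnt, the algorithm gives that
arm too few plays, and $w_L$ does not pay for this loss.
(Section~\ref{sec:lower})

We then prove Eq.(\ref{eq:published}) with $\bar m_L$ in place of $m_L$ in the
definition of $w_L$, and with the additive term reduced to
$10K^2N(1+\varepsilon^{-2})$. When $\bar m_L=m_L$, this implies
Eq.(\ref{eq:published}) as it stands. Both bounded and Gaussian rewards are
covered, under the two conventions of Remarks~\ref{rem:radius}
and~\ref{rem:nested}. (Section~\ref{sec:upper})

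The published proof works with seven families of time slots and imports three
concentration lemmas. Two devices shorten it. First, we fix all rewards in
advance and treat the exploited arms and the exploration candidates together.
One waiting-time count then handles every inaccurate mean. Second, we charge
each round of capacity learning to a single arm. One sample complexity bound
then handles both learning $m_k$ and verifying $m_L\ge\bar m_L$.

\section{Related Works}

The closest work is \citet{wxl}, to whom the model, the estimator, the algorithm
and the form of the bound are due. We know of no other proof of their theorem.
The same authors studied a decentralized version \citep{wxl2}. Later papers
treat scarce capacity \citep{li} and prioritized sharing \citep{xie} with
different algorithms.

Exploring with a single play goes back to \citet{anantharam}.
\citet{combes} and \citet{dpe} combined it with the KL-UCB index
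\citep{cappe}, and the published proof follows their analysis. We keep their
observation that a wrongly omitted arm must be an exploration candidate. We do
not need their concentration lemma for random sets of slots, or the peeling
bound for the index. Instead we allow the index an $\varepsilon$ of slack, as in
\citet[Chapter~10]{ls}. Drawing rewards in advance and using last deviation
times are standard devices. The time-uniform radius comes from the method of
mixtures \citep{robbins}, in the form used by \citet{bourel}.

\section{Model Formulation}\label{sec:model}

There are $K$ arms and $N<K$ plays. Arm $k$ has a capacity
$m_k\in\{1,\dots,N\}$ and a per-load reward $X_k$ with mean $\mu_k$, where
$1\ge\mu_1>\dots>\mu_K\ge0$. Either every $X_k$ takes values in $[0,1]$, and
$\kl$ is the Bernoulli divergence, or every $X_k$ is Gaussian with variance
$\sigma^2\le1/2$, and $\kl(x,y)=(x-y)^2/(2\sigma^2)$.

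An action is a vector $\bm a$ of $K$ nonnegative integers with sum $N$. For each
arm with $a_k>0$ the learner observes $\min\{a_k,m_k\}X_k$, with independent
draws across arms and slots. The mean reward
$f(\bm a)=\sum_k\min\{a_k,m_k\}\mu_k$ is maximized by
\[
\bm a^*=(m_1,\dots,m_{L-1},\bar m_L,0,\dots,0),\qquad
L=\min\Big\{n:\sum_{k\le n}m_k\ge N\Big\},\qquad
\bar m_L=N-\sum_{k<L}m_k .
\]
Thus $g_k=m_k-a_k^*+1$ for all $k\le L$. With $f^*=f(\bm a^*)$, the regret is
$\Reg(T)=\sum_{t\le T}(f^*-f(\bm a_t))$. Each slot costs between $0$ and $N$.

Throughout, $\Lambda=\log T$. We set $v=1/4$ for bounded rewards and
$v=\max\{1/4,\sigma^2\}$ for Gaussian rewards, so that $v\le1/2$.

\section{Learning Reward Capacity}\label{sec:capacity}

This section recalls the capacity interval and bounds the number of samples it
needs. The two probabilistic lemmas are proved in Appendix~\ref{app}.

An \textbf{individual exploration (IE)} of arm $k$ uses between $1$ and $m_k$
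plays, so the reward per play is a sample of $X_k$. A \textbf{united exploration
(UE)} uses at least $m_k$ plays, so the reward is a sample of $m_kX_k$. Give each
arm two independent sequences of i.i.d.\ copies of $X_k$, one for each kind of
exploration, with running means $\bar x_{k,n}$ and $\bar x'_{k,n}$. After
$\tau_k$ IEs and $\iota_k$ UEs, the two sample means are
\begin{equation}\label{eq:means}
\hat\mu_k=\bar x_{k,\tau_k},\qquad \hat\nu_k=m_k\bar x'_{k,\iota_k}.
\end{equation}
For $\tau_k,\iota_k\ge1$, the capacity interval is
\begin{gather*}
I_k=\big\{j\in\{1,\dots,N\}:\
|\hat\nu_k-j\hat\mu_k|\le j\,(\phi(\tau_k)+\phi(\iota_k))\big\},\\
\phi(n)=\sqrt{2v\Big(1+\frac1n\Big)\frac{\log(T\sqrt{n+1})}{n}} .
\end{gather*}
For $v=1/4$ this is the interval of \citet[Section~5]{wxl} at their level
$\delta=2/T$, with denominators cleared. Define
\[
D_{k,n}=\sup_{i\ge n}|\bar x_{k,i}-\mu_k|,\qquad
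D'_{k,n}=\sup_{i\ge n}|\bar x'_{k,i}-\mu_k|,\qquad
H_{k,n}=3\max\{D_{k,n},D'_{k,n}\}+4\phi(n).
\]
These quantities and $\phi(n)$ are all nonincreasing in $n$.

\begin{lemma}[Concentration]\label{lem:conc}
For each arm $k$ the following hold, and likewise for its second sequence.
\begin{itemize}
\item[(a)] $\P(D_{k,n}\ge x)\le2e^{-nx^2}$ for $n\ge1$ and $x>0$.
\item[(b)] $\P(\exists n:\ D_{k,n}>\phi(n))\le1/T$.
\item[(c)] $\P(\exists n:\ \bar x_{k,n}<\mu_k-\varepsilon,\
n\kl(\bar x_{k,n},\mu_k-\varepsilon)>c)\le e^{-c}\varepsilon^{-2}$
for $c>0$ and $0<\varepsilon<\mu_k$.
\end{itemize}
\end{lemma}

Let $\cV$ be the event that $D_{k,n},D'_{k,n}\le\phi(n)$ for all $k$ and $n$.
By (b), $\P(\cV^c)\le2K/T$.

\begin{lemma}[Validity and Width]\label{lem:width}
Suppose that Eq.(\ref{eq:means}) holds with $\tau_k,\iota_k\ge n\ge1$. On $\cV$
we have $m_k\in I_k$. Moreover, every $j\in I_k$ with $j\le2m_k$ satisfies
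$|j-m_k|\mu_k/m_k\le H_{k,n}$.
\end{lemma}

\begin{proof}
On $\cV$, $|\bar x'_{k,\iota_k}-\bar x_{k,\tau_k}|\le\phi(\iota_k)+\phi(\tau_k)$,
which is the first claim. For the second,
\[
|j-m_k|\mu_k\le|m_k\mu_k-\hat\nu_k|+|\hat\nu_k-j\hat\mu_k|+j|\hat\mu_k-\mu_k|
\le m_kD'_{k,n}+2j\phi(n)+jD_{k,n}\le m_kH_{k,n}.\qedhere
\]
\end{proof}

\begin{lemma}[Expected Sample Complexity]\label{lem:sample}
Let $R_k(x)=\#\{1\le n<T:\ H_{k,n}\ge x\}$. If $7/\sqrt\Lambda\le x\le1$, then
$\E[\one_{\cV}R_k(x)]\le49\Lambda/(2x^2)$.
\end{lemma}

\begin{remark}[Gaussian radius]\label{rem:radius}
\citet[Appendix~D.1]{wxl} derive their radius from the variance proxy $1/4$,
which is not valid for Gaussian rewards with $\sigma^2>1/4$. In that case, and
only then, our $\phi$ is wider than theirs, by the factor $2\sigma$. We make no
claim about the unscaled radius in that case.
\end{remark}

\section{The Orchestrative Exploration Algorithm}\label{sec:alg}

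\textbf{Notations.} Given scores $\bm z$ and positive integers $\bm c$,
$\Oracle(\bm z,\bm c)$ visits the arms in decreasing order of score. It gives
arm $k$ either $c_k$ plays or all remaining plays, whichever is fewer. In slot
$t\ge3$, the KL-UCB index $u_k$ is the largest $q$ with
$\tau_k\kl(\hat\mu_k,q)\le h(t)$, and $u_k=\infty$ if $\tau_k=0$. The indices in
the first two slots are arbitrary.

\Orch{} starts with no samples, $\hat\mu_k=0$, capacity bounds
$[m_k^l,m_k^u]=[1,N]$, and $\cY=\emptyset$. Slot $t$ is a PIE slot if $t$ is odd
or $\cY=\emptyset$. Otherwise it is a PUE slot.

\medskip\noindent\textbf{Parsimonious individual exploration (PIE).}
Compute $\bm b=\Oracle(\hat{\bm\mu},\bm m^l)$. Let $\cS$ be its support, let
$\ell$ be the last arm served, and let
$\cE=\{k\notin\cS:u_k\ge\hat\mu_\ell\}$. If $\cE\ne\emptyset$, then with
probability $1/2$ move one play from $\ell$ to a uniformly random arm of $\cE$.
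Play the resulting action, and update $\hat\mu_k,\tau_k$ for every arm played.

\medskip\noindent\textbf{Parsimonious united exploration (PUE).}
Play $\Oracle(\hat{\bm\mu}+M\one_{\cY},\bm m^u)$, where the large constant $M$
puts the arms of $\cY$ first. Update $\hat\nu_k,\iota_k$ for every arm that
received $m_k^u$ plays.

\medskip\noindent\textbf{After every slot.}
For each arm with $\tau_k,\iota_k\ge1$, intersect $[m_k^l,m_k^u]$ with $I_k$.
(If the result is empty, the algorithm may continue arbitrarily.) Then set
$\cY=\{k\in\cS\setminus\{\ell\}:m_k^l\ne m_k^u\}$.

\begin{remark}[Nested intervals]\label{rem:nested}
The pseudocode of \citet{wxl} overwrites the old interval. We intersect with it,
as the same authors do in \citet[Appendix~B.2]{wxl2}. The published proof also
needs some such convention. It assumes that a PIE slot played with unlearnt
capacities is followed by a PUE slot, and this can fail when a bound oscillates
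across an integer. We use nesting only to say that the intervals change at most
$K(N-1)$ times. Without nesting, our proof gives the same bound plus $2N$ times
the expected number of changes, a quantity we do not estimate.
\end{remark}

\section{Regret Analysis of \Orch}

\subsection{The Published Weight Is Too Small}\label{sec:lower}

Step~3 of the published proof charges only $\mu_1$ for the PIE slot that
precedes a PUE slot. That slot also loses reward by using $\bm m^l$ in place of
$\bm m$, and this loss can dominate.

\begin{theorem}[Counterexample]\label{thm:lower}
Let $g\ge4$, $N\ge6g$ and $K=N+1$. Take constant rewards $X_k\equiv\mu_k$ with
\[
\bm m=(g-1,N,1,\dots,1),\qquad \mu_1=1,\qquad \mu_2=1-1/g,\qquad
1/4\ge\mu_3>\dots>\mu_K>0 .
\]
With or without nested intervals, \Orch{} has $\Reg(T)\ge N^2\Lambda/(36g)$ for
all large $T$. For suitable $g$ and $N$, this contradicts
Eq.(\ref{eq:published}).
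\end{theorem}

\begin{proof}
Here $L=2$ and $g_L=g$. By induction, all recorded samples are exact and every
interval contains the true capacity. Put $n_0=N^2\Lambda/(18g^2)$. If
$\tau_2\ge1$ and $1\le\iota_2\le n_0$, then
$\phi(\iota_2)\ge\sqrt{\Lambda/(2n_0)}=3g/N$, so $j=N-2g$ satisfies
\[
|\hat\nu_2-j\hat\mu_2|=2g\mu_2\le(N-2g)\,3g/N\le j\phi(\iota_2).
\]
Hence $m_2^l\le N-2g$ as long as $\iota_2\le n_0$. The count $\iota_2$ grows only
in even slots. So each of the first $\lfloor n_0\rfloor+1$ odd slots has
$a_1\le g-1$ and $a_2\le N-2g$, and costs at least
$(N-a_1-a_2)(\mu_2-1/4)\ge g/2$. The total is at least
$n_0g/2=N^2\Lambda/(36g)$.

In Eq.(\ref{eq:published}) we have $w_1\le N$ and $w_2\le2$. Since
$\varepsilon<1/8$, Pinsker's inequality makes each divergence at least $1/8$. As
$T\to\infty$, the right side divided by $\Lambda$ therefore has limit at most
\[
8N+49Ng^2+98N^2/(g-1)^2 .
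\]
For $g=10^4$ and $N=10^{16}$ this is below $1.5\cdot10^{26}$, whereas
$N^2/(36g)>2.7\cdot10^{26}$.
\end{proof}

Letting $N\to\infty$ and then $g\to\infty$ shows that no constant in place of
$49$ would suffice. On these instances the weight of arm $L$ must be of order at
least $g$. The weight $\bar w_L$ below equals $g$ on them.

\subsection{Regret Upper Bound}\label{sec:upper}

\begin{theorem}[Regret Upper Bound of \Orch]\label{thm:main}
Let $\bar w_k=f^*-a_k^*\mu_k+\mu_1$. Under Eq.(\ref{eq:cond}), the algorithm of
Section~\ref{sec:alg} satisfies
\[
\E[\Reg(T)]\le
\sum_{k>L}\frac{(\mu_L-\mu_k)\,h(T)}{\kl(\mu_k+\varepsilon,\mu_L-\varepsilon)}
+\sum_{k\le L}\frac{49\,\bar w_km_k^2\log T}{g_k^2\mu_k^2}
+10K^2N(1+\varepsilon^{-2}).
\]
Here $\bar w_k=w_k$ for $k<L$, and $\bar w_L=w_L+(m_L-\bar m_L)\mu_L$.
\end{theorem}

\begin{proof}
Draw the sequences of Section~\ref{sec:capacity} in advance. The first sequence
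of an arm supplies its rewards in PIE slots, and the second supplies its
recorded rewards in PUE slots. This does not change the law of the run.

The event $\cV^c$ contributes at most $NT\cdot2K/T=2KN$ to the expected regret.
From now on we work on $\cV$, and all expected counts carry the factor
$\one_{\cV}$. By induction over slots, Eq.(\ref{eq:means}) and
$m_k^l\le m_k\le m_k^u$ always hold. Indeed, valid bounds make the next recorded
samples true IEs or UEs, and Lemma~\ref{lem:width} then keeps the bounds valid.

Let $s_k=\min\{n\ge1:D_{k,n}<\varepsilon\}$, and call arm $k$ \emph{settled} once
$\tau_k\ge s_k$. From then on $|\hat\mu_k-\mu_k|<\varepsilon$, so settled arms are
ranked correctly among themselves. Call a PIE slot $t\ge3$ \emph{regular} if, when
its action is chosen,
\begin{itemize}
\item[(i)] every arm of $\cS\cup\cE$ is settled, and
\item[(ii)] $u_j\ge\mu_j-\varepsilon$ for all $j<K$.
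\end{itemize}
In a regular slot,
\begin{equation}\label{eq:order}
\cS=\{1,\dots,\ell\}\qquad\text{and}\qquad \bm b=\Oracle(\bm\mu,\bm m^l).
\end{equation}
To see this, note that $\cS$ is ranked correctly by (i), so $\ell=\max\cS$.
Suppose that some $j<\ell$ is not in $\cS$. Then
$u_j\ge\mu_j-\varepsilon>\mu_\ell+\varepsilon>\hat\mu_\ell$, so $j\in\cE$ and $j$
is settled. But then $\hat\mu_j>\hat\mu_\ell$, and the oracle would have served
$j$ before $\ell$.

A \emph{round} is a pair of slots $(2r-1,2r)$; its first slot is a PIE slot. A
round is \emph{good} if $2r\le T$, each of its PIE slots is regular, and no
interval changes between its two slots. The set $\cY$ of a round is the one
computed between its slots.

\medskip\noindent\textbf{Step 1: count the rounds that are not good.}
Condition on the reward sequences, so that only the algorithm's coins are
random. A PIE slot samples each arm of $\cS\cup\cE$ with probability at least
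$1/(2K)$. So whenever (i) fails, $\sum_k\min\{\tau_k,s_k\}$ increases with
conditional probability at least $1/(2K)$. This sum never decreases and never
exceeds $\sum_ks_k$. Hence (i) fails at most $2K\sum_ks_k$ times in conditional
expectation. By Lemma~\ref{lem:conc}(a),
\[
\E[s_k]=1+\sum_{n\ge1}\P(D_{k,n}\ge\varepsilon)\le1+2\varepsilon^{-2}.
\]

If (ii) fails for arm $j$ in slot $t$, then the event of
Lemma~\ref{lem:conc}(c) occurs with $c=h(t)$. The expected number of such slots
is at most
$K\varepsilon^{-2}\sum_{t\ge3}(t\log^4t)^{-1}\le K\varepsilon^{-2}/2$.

Nested intervals change at most $K(N-1)$ times in all. Adding the first round
and a possibly incomplete last round, the expected number of rounds that are not
good is at most
\[
2K^2(1+2\varepsilon^{-2})+K\varepsilon^{-2}/2+K(N-1)+2\le K^2(3+5\varepsilon^{-2}).
\]
Each of them costs at most $2N$.

\medskip\noindent\textbf{Step 2: bound the cost of good rounds with
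$\cY=\emptyset$.}
Both slots are regular PIE slots with the same $\bm m^l$, and $m_j^l=m_j$ for all
$j<\ell$. By Eq.(\ref{eq:order}), both have $\bm b=\bm a^*$ and $\ell=L$. Regret
arises only when a play is moved to some $k\in\cE$, at cost $\mu_L-\mu_k$. At that
moment
\[
\hat\mu_k<\mu_k+\varepsilon<\mu_L-\varepsilon<\hat\mu_L\le u_k ,
\]
so $\tau_k\kl(\mu_k+\varepsilon,\mu_L-\varepsilon)\le\tau_k\kl(\hat\mu_k,u_k)\le h(T)$.
Also $\tau_k\ge1$, and the move increases $\tau_k$. Hence there are at most
$h(T)/\kl(\mu_k+\varepsilon,\mu_L-\varepsilon)$ such moves to arm $k$. This gives
the first sum in the theorem.

\medskip\noindent\textbf{Step 3: bound the cost of good rounds with
$\cY\ne\emptyset$.}
Charge such a round to the arm $k=\min\cY$. By Eq.(\ref{eq:order}), $m_j^l=m_j$
for all $j<k$. Since arm $\ell>k$ is also served, $\sum_{j<k}m_j+m_k^l<N$.
Therefore
\begin{equation}\label{eq:charged}
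\text{either } k<L,\qquad\text{or } k=L \text{ and } m_L^l<\bar m_L .
\end{equation}
In the PIE slot, arm $k\ne\ell$ gets $m_k^l$ plays. In the PUE slot it is served
first, because all arms of $\cY$ are settled,\footnote{The values $M=1$ (bounded)
and $M=5$ (Gaussian) proposed by \citet{wxl} suffice. At this point the empirical
means in $\cY$ are positive, and all empirical means are at most $1$ or $3/2$,
respectively.} and it gets $m_k^u\ge m_k$ plays. So the round increases both
$\tau_k$ and $\iota_k$, and it costs at most
\begin{equation}\label{eq:cost}
2(f^*-m_k\mu_k)+(m_k-m_k^l)\mu_k .
\end{equation}

Fix $k\le L$ and drop the subscript $k$. Number the rounds charged to this arm by
$n=0,1,2,\dots$. Round $0$ costs at most $2N$. Round $n\ge1$ starts with
$\tau,\iota\ge n$ and $m^l<m^u$. Let $j=m^l$ if $m^l<m$, and let $j=m+1$
otherwise. Then $j\in I$ and $j\le2m$. By Eq.(\ref{eq:charged}), the distance
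$e_n=|j-m|$ satisfies
\[
\max\{g,\,m-m^l\}\le e_n\le m .
\]
Lemma~\ref{lem:width} gives $H_n\ge e_n\mu/m$. So at most $R(i\mu/m)$ of the rounds
$n\ge1$ have $e_n\ge i$. By Eq.(\ref{eq:cost}) and $f^*\ge m\mu$, the rounds
$n\ge1$ together cost at most
\[
\big(2(f^*-m\mu)+g\mu\big)\,R(g\mu/m)+\mu\sum_{i=g+1}^{m}R(i\mu/m).
\]
Eq.(\ref{eq:cond}) says that $\mu/m\ge7/\sqrt\Lambda$, so
Lemma~\ref{lem:sample} applies to every term. Using $\sum_{i>g}i^{-2}\le1/g$, the
expected cost is at most
\[
\frac{49m^2\Lambda}{2\mu^2}
\left(\frac{2(f^*-m\mu)+g\mu}{g^2}+\frac{\mu}{g}\right)
=\frac{49m^2\Lambda}{g^2\mu^2}\,(f^*-m\mu+g\mu).
\]
The last factor equals $f^*-a_k^*\mu_k+\mu_k\le\bar w_k$. This gives the second
sum in the theorem.

\medskip\noindent\textbf{Sum up.}
The remaining costs come from $\cV^c$, from Step~1, and from the rounds numbered
$0$. Since $L<K$ and $K\ge2$, they total at most
\[
2KN+2NK^2(3+5\varepsilon^{-2})+2NL\le10K^2N(1+\varepsilon^{-2}).\qedhere
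\]
\end{proof}

Dividing by $\log T$, and sending first $T\to\infty$ and then $\varepsilon\to0$,
gives the asymptotic form.

\begin{corollary}
The algorithm of Section~\ref{sec:alg} satisfies
\[
\limsup_{T\to\infty}\frac{\E[\Reg(T)]}{\log T}\le
\sum_{k>L}\frac{\mu_L-\mu_k}{\kl(\mu_k,\mu_L)}
+\sum_{k<L}\frac{49w_km_k^2}{\mu_k^2}
+\frac{49\bar w_Lm_L^2}{(m_L-\bar m_L+1)^2\mu_L^2}.
\]
\end{corollary}

\section{Conclusion}

Outside a bounded expected number of rounds, \Orch{} fills the arms in their true
order. Each remaining round either plays the optimal action up to one
exploratory play per slot, or gives one optimal arm a sample of each kind.
Counting these three kinds of rounds yields the three parts of the regret bound.
The count also pays for plays withheld from an arm whose capacity is still
uncertain. This raises the weight of arm $L$, and Theorem~\ref{thm:lower} shows
that an increase is unavoidable for this algorithm.

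\appendix
\section{Proofs for Learning Reward Capacity}\label{app}

We drop the subscript $k$ and use three textbook facts
\citep[Chapters~3, 5 and~10]{ls}.
\begin{itemize}
\item \emph{Ville's inequality:} a nonnegative supermartingale with $W_0=1$
satisfies $\P(\sup_nW_n\ge y)\le1/y$ for $y>0$.
\item \emph{Sub-Gaussian bound:} $\E[e^{\lambda(X-\mu)}]\le e^{\lambda^2v/2}$ for
all real $\lambda$. In the bounded case this is Hoeffding's lemma.
\item \emph{Chernoff's bound:} $\P(\bar x_n\le z)\le e^{-n\kl(z,\mu)}$ for
$z\le\mu$, with $z\ge0$ in the bounded case.
\end{itemize}

\subsection{Concentration: Proof of Lemma~\ref{lem:conc}}

For every $\lambda$, the process
$W_i(\lambda)=\exp(\lambda i(\bar x_i-\mu)-i\lambda^2v/2)$ is a supermartingale
with $W_0=1$.

(a) If $D_n\ge x$, then $\sup_iW_i(\lambda)\ge e^{nx^2/(2v)}\ge e^{nx^2}$ for
$\lambda=x/v$ or for $\lambda=-x/v$. Apply Ville's inequality to both.

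(b) Averaging $W_i(\lambda)$ over $\lambda\sim\mathcal N(0,1/v)$ gives the
supermartingale
\[
\frac1{\sqrt{i+1}}\exp\left(\frac{i^2(\bar x_i-\mu)^2}{2v(i+1)}\right).
\]
It exceeds $T$ exactly when $|\bar x_i-\mu|>\phi(i)$. With probability at least
$1-1/T$ this never happens. In that case $D_n\le\phi(n)$ for all $n$, because
$\phi$ is decreasing.

(c) Put $q=\mu-\varepsilon$ and fix $n$. Let $z<q$ solve $n\kl(z,q)=c$. If there
is no solution, the event for this $n$ is empty; otherwise it implies
$\bar x_n\le z$. The derivative $\partial_y\kl(z,y)$ equals $(y-z)/(y(1-y))$ or
$(y-z)/\sigma^2$, and so is at least $2(y-q)$ for $q\le y<\mu$. Hence
$\kl(z,\mu)\ge c/n+\varepsilon^2$. Chernoff's bound gives probability at most
$e^{-c-n\varepsilon^2}$, and $\sum_{n\ge1}e^{-n\varepsilon^2}\le\varepsilon^{-2}$.
\qed

\subsection{Expected Sample Complexity: Proof of Lemma~\ref{lem:sample}}

The hypothesis gives $\Lambda\ge49$. Write $R=R(x)$. Since $H_n$ is
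nonincreasing, $H_n\ge x$ for all $1\le n\le R$. On $\cV$ we have
$H_n\le7\phi(n)\le7\sqrt{3\Lambda/n}$ for $n<T$. This gives the crude bound
$R\le147\Lambda/x^2\le3\Lambda^2$. To sharpen it, set
\[
Z=\tfrac13\,\one_{\cV}\max\{x\sqrt R-4.2\sqrt\Lambda,\ 0\}.
\]
Fix $z>0$, and let $n=\lceil(4.2\sqrt\Lambda+3z)^2/x^2\rceil$, a deterministic
integer larger than $800$. If $Z\ge z$, then $n\le R\le3\Lambda^2$. Hence
$\log\sqrt{n+1}\le\log(2\Lambda)\le\Lambda/10$, and
\[
16\,n\,\phi(n)^2\le16\cdot\tfrac{801}{800}\cdot1.1\,\Lambda\le4.2^2\,\Lambda .
\]
The inequality $H_n\ge x$ now forces
\[
3\sqrt n\,\max\{D_n,D'_n\}\ge x\sqrt n-4.2\sqrt\Lambda\ge3z .
\]
By Lemma~\ref{lem:conc}(a), $\P(Z\ge z)\le4e^{-z^2}$. Therefore
$\E[Z^2]\le\int_0^\infty\min\{1,4e^{-s}\}\,ds=1+\log4<2.4$. Minkowski's inequality
and $\sqrt\Lambda\ge7$ give
\[
x\sqrt{\E[\one_{\cV}R]}\le4.2\sqrt\Lambda+3\sqrt{2.4}\le4.9\sqrt\Lambda .
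\]
Since $4.9^2<49/2$, the lemma follows. \qed

\end{document}
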